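# Choosing the bandwidths of the heteroscedastic Tweedie estimator: exact SURE is optimal, cross-validated SURE is not

Claude

*Autonomous unpublished manuscript*

**Summary.** The NEST estimator of Fu, James and Sun inserts a two-dimensional kernel density estimate into Tweedie's formula. It chooses its two bandwidths by a cross-validated form of Stein's unbiased risk estimate (SURE), but its theory covers only deterministic bandwidths. We ask whether SURE finds the best bandwidths when accuracy is measured by regret against the Bayes rule. The cross-validated criterion does not. For priors with tail index below two it asymptotically switches off all shrinkage. For normal priors with finitely many variances, its total regret is at least $n^{1/2}$ although $n^{3/7}$ is attainable, up to logarithmic factors. The exact SURE of the full-sample estimator succeeds. If $R^\circ$ is the total regret of the best bandwidth selector that knows the prior, then exact SURE attains $R^\circ+O\{(\log n)^a(1+R^\circ)^{5/6}\}$. This needs no moment or smoothness condition, and the means may depend arbitrarily on the variances. The main tool is a reverse Poincaré inequality that bounds the whole Jacobian of the estimation error by the regret.

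*Keywords:* bandwidth selection, compound decision, empirical Bayes, oracle inequality, SURE, Tweedie's formula

## 1. Introduction

Consider estimating $\mu_1,\ldots,\mu_n$ from independent observations $X_i\sim N(\mu_i,\sigma_i^2)$ with known, unequal variances. When the means are random, Tweedie's formula expresses the Bayes rule through the marginal density of $X_i$ given $\sigma_i$ (Robbins, 1956; Efron, 2011). Fu, James and Sun (henceforth FJS) estimate that density by smoothing in both $x$ and $\sigma$, and call the resulting rule NEST. They select its bandwidths by fitting the density on part of the data and evaluating SURE on the remainder.

The optimality theorem of FJS concerns bandwidths fixed in advance, and it does not describe the cost of selecting them. Their simulations suggest that this cost can be large. In one setting of their Table 1, the Bayes risk is 0.226, NEST attains 0.352 with the best bandwidths, and it attains 0.428 with the selected ones. This leads to our question: *can a data-driven choice of bandwidths match the regret of the best choice, and does the criterion of FJS do so?* The question is delicate because the total risk is of order $n$, while the total regret can be much smaller than $n^{1/2}$.

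Existing results do not answer it. The guarantees for kernel Tweedie rules in Brown and Greenshtein (2009) and Wibisono et al. (2024) use deterministic bandwidths, and the later version of NEST in Banerjee et al. (2020) uses a different score estimator. Sharp results on SURE tuning mostly concern linear or coordinatewise rules (Li, 1986; Xie et al., 2012; Tibshirani and Rosset, 2019; Cauchois et al., 2021). Bellec and Zhang (2021) allow finite families of Lipschitz estimators and compare their risks.

The closest work at the scale of regret is Ghosh et al. (2025). They obtain nearly parametric rates by minimizing SURE over Bayes rules, for equal variances and light-tailed priors. They also prove sharp oracle inequalities for affine rules with side information. Each of their candidate rules acts on one observation at a time, whereas each NEST candidate depends on the whole sample. They leave heavy tails open and conjecture that regularization matters there.

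We give a two-part answer. First, the criterion of FJS can fail. It is unbiased for the risk of a held-out rule, which behaves badly at isolated observations, and one such observation can dominate the criterion. Second, the exact SURE of the full-sample rule is optimal, with leading constant one, over a continuum of bandwidths. The two rules differ mainly in the kernel that each observation places on itself, which acts as a regularizer. Thus, in the kernel family, regularization decides whether SURE tuning works.

Both findings have precedents in density estimation. Likelihood cross-validation is sensitive to tails (Schuster and Gregory, 1981; Hall, 1987), while least-squares cross-validation is optimal for every bounded density (Stone, 1984). Exact SURE is also used to tune kernel filters in imaging (Van De Ville and Kocher, 2009), so our contribution is the theory for this criterion. Our results concern tuning within the NEST family. When the means are light-tailed and independent of the variances, likelihood methods have faster rates (Jiang, 2020; Soloff et al., 2025).

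Section 2 defines the estimator and the two criteria. Section 3 states the optimality theorem and outlines its proof. Section 4 gives the two failures of cross-validation. Section 5 contains the proofs.

## 2. Tweedie's Formula and Two SURE Criteria

### 2.1. The oracle rule

Let the pairs $(\mu_i,\sigma_i)$ be independent, and let
$$X_i=\mu_i+\sigma_iZ_i,\qquad i=1,\ldots,n,$$
where the $Z_i$ are independent standard normal variables, independent of the pairs. We observe $Y_i=(X_i,\sigma_i)$. Let $f_i(\cdot\mid\sigma_i)$ be the conditional density of $X_i$, and put $s_i=\partial_x\log f_i(X_i\mid\sigma_i)$. Tweedie's formula says that $\mathbb E(Z_i\mid Y_i)=-\sigma_is_i$, so the Bayes rule is
$$\delta_i^\pi=X_i+\sigma_i^2s_i .$$
The total regret of a rule $\boldsymbol\delta$ is
$$\operatorname{Reg}(\boldsymbol\delta)=\mathbb E\|\boldsymbol\delta-\boldsymbol\mu\|^2-\mathbb E\|\boldsymbol\delta^\pi-\boldsymbol\mu\|^2=\mathbb E\|\boldsymbol\delta-\boldsymbol\delta^\pi\|^2 .$$
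No moment of $\mu_i$ is needed for these quantities. Fixed means are a special case, in which $\boldsymbol\delta^\pi=\boldsymbol\mu$ and the regret equals the risk.

### 2.2. The NEST family

Let $\theta=(h,b)$ denote the bandwidths in $x$ and in $\sigma$. For $y=(x,\sigma)$ and $y'=(x',\sigma')$, define
$$u(y,y')=\frac{x'-x}{h\sigma'},\qquad q(y,y')=u(y,y')^2+\frac{(\sigma-\sigma')^2}{b^2},\qquad k(y,y')=\frac{\sigma}{\sigma'}e^{-q(y,y')/2}.$$
Subscripts $ij$ denote evaluation at $(Y_i,Y_j)$. Put $N_i=\sum_{j=1}^nk_{ij}$ and $p_{ij}=k_{ij}/N_i$. Since $k_{ii}=1$, we have $N_i\ge1$. The NEST rule, which we use without truncation, is
$$\delta_i^\theta=X_i+\sigma_i^2g_i,\qquad g_i=\sum_{j=1}^np_{ij}\frac{u_{ij}}{h\sigma_j}.\tag{2.1}$$

### 2.3. Selecting the bandwidths

Fix a partition of the indices into $K$ folds whose sizes differ by at most one, where $2\le K\le n$. Let $J_i$ be the set of indices outside the fold of $i$, and put
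$$B_i=\sum_{j\in J_i}k_{ij},\qquad \rho_{i1}=\sum_{j\in J_i}\frac{k_{ij}}{B_i}\frac{u_{ij}}{h\sigma_j},\qquad \rho_{i2}=\sum_{j\in J_i}\frac{k_{ij}}{B_i}\frac{u_{ij}^2-1}{h^2\sigma_j^2}.$$
The *cross-validated SURE* of FJS is
$$S^{\rm cv}(\theta)=\sum_i\{\sigma_i^2+\sigma_i^4(2\rho_{i2}-\rho_{i1}^2)\}.\tag{2.2}$$
The *exact SURE* is the formula of Stein (1981) applied to (2.1). Writing $\partial_i=\partial/\partial X_i$, it is
$$S(\theta)=\sum_i\{\sigma_i^2+\sigma_i^4(g_i^2+2\partial_ig_i)\}
=\sum_i\Big[\sigma_i^2+\sigma_i^4\Big\{2\sum_{j\ne i}p_{ij}\frac{u_{ij}^2-1}{h^2\sigma_j^2}-g_i^2\Big\}\Big].\tag{2.3}$$
Equivalently, one evaluates (2.2) with every $J_i$ equal to the full sample and adds $2h^{-2}\sum_i\sigma_i^2p_{ii}$.

We minimize both criteria over
$$\Theta=[n^{-1/3},n]\times[n^{-1},n].$$
Let $\hat\theta$ and $\check\theta=(\check h,\check b)$ be measurable minimizers of $S$ and $S^{\rm cv}$. Substituting them in (2.1) gives the estimators $\hat{\boldsymbol\delta}$ and $\check{\boldsymbol\delta}$.

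## 3. Optimality of Exact SURE

### 3.1. Setup

Define
$$\boldsymbol e^\theta=\boldsymbol\delta^\theta-\boldsymbol\delta^\pi,\qquad L(\theta)=\|\boldsymbol e^\theta\|^2,\qquad R(\theta)=\mathbb EL(\theta),\qquad R^\circ=\mathbb E\min_{\theta\in\Theta}L(\theta).$$
Thus $R^\circ$ is the smallest regret attainable by choosing $\theta\in\Theta$ with knowledge of both the data and the prior. In particular, $R^\circ\le\min_\theta R(\theta)$.

ASSUMPTION 1. *In suitable units, $1\le\sigma_i\le\kappa$ for all $i$.*

This is the bounded-variance assumption of FJS, and it is in force throughout.

ASSUMPTION 2. *The pairs $(\mu_i,\sigma_i)$ have a common law $G$, and some interval of length $n^{1/3}$ contains $\mu_i$ with probability at least $1/2$.*

Every fixed $G$ satisfies Assumption 2 for large $n$. So do the sequences of priors allowed by FJS.

We take $n\ge3$ and write $\ell=\log n$ and $h_*=\min(h,1)$. Positive constants $c,C$ depend only on $\kappa$ unless stated otherwise. The notation $A\lesssim B$ means $A\le C\ell^aB$ for an absolute constant $a$. The norm $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_p$ is the $L^p$ norm of that quantity.

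### 3.2. The oracle inequality

THEOREM 1. *(a) Under Assumptions 1 and 2,*
$$0\le\operatorname{Reg}(\hat{\boldsymbol\delta})-R^\circ\lesssim(1+R^\circ)^{5/6}.$$
*(b) Under Assumption 1 alone, $\operatorname{Reg}(\hat{\boldsymbol\delta})^{1/2}-(R^\circ)^{1/2}\lesssim n^{1/3}$.*

By (a), $\operatorname{Reg}(\hat{\boldsymbol\delta})/R^\circ\to1$ whenever $R^\circ$ grows faster than every power of $\log n$. In all cases, Young's inequality gives
$$\operatorname{Reg}(\hat{\boldsymbol\delta})\le(1+\ell^{-1})R^\circ+C\ell^{a},$$
uniformly over the priors in Assumption 2.

Part (b) covers the compound problem. Since $h=n$ gives essentially the estimator $\boldsymbol X$, we have $R^\circ\le Cn$. Hence, uniformly over all fixed $\boldsymbol\mu\in\mathbb R^n$,
$$\frac1n\mathbb E\|\hat{\boldsymbol\delta}-\boldsymbol\mu\|^2-\frac1n\mathbb E\min_{\theta\in\Theta}\|\boldsymbol\delta^\theta-\boldsymbol\mu\|^2\lesssim n^{-1/6}.$$

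COROLLARY 1. *If the pairs have a fixed common law $G$ on $\mathbb R\times[1,\kappa]$, then $\operatorname{Reg}(\hat{\boldsymbol\delta})/n\to0$.*

This is asymptotic optimality in the sense used by FJS. Here it holds with data-driven bandwidths, unbounded means, and any dependence between means and variances.

We now describe the proof. Let $S^\pi=\sum_i\{\sigma_i^2+\sigma_i^4(s_i^2+2\partial_is_i)\}$. Expanding (2.3) gives
$$S(\theta)-S^\pi=L(\theta)+2M(\theta),\qquad M(\theta)=\sum_i\sigma_i^2(\partial_ie_i^\theta+s_ie_i^\theta).\tag{3.1}$$
We must show that $M$ is small compared with $L$. Its size is governed by the Jacobian $\nabla\boldsymbol e^\theta$ with respect to $\boldsymbol X$. The first proposition bounds all $n^2$ entries of this matrix by the regret.

PROPOSITION 1. *For every $\theta\in\Theta$, $\ \mathbb E\|\nabla\boldsymbol e^\theta\|^2\le C\{\ell^3h_*^{-2}R(\theta)+1\}$.*

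Jiang and Zhang (2009) and Chen and Wu (2026) use related bounds on derivatives to compare univariate Gaussian mixtures. Proposition 1 concerns a function of all $n$ observations, yet loses no power of $n$.

Call a nonnegative random variable $W$ *tame* if $\|W\|_p\lesssim1$ for every fixed $p$, with a constant that may depend on $p$. Sums, products and fixed positive powers of tame variables are tame.

PROPOSITION 2. *There is a tame $W$ such that, simultaneously for all $\theta\in\Theta$,*
$$\big|\sqrt{L(\theta)}-\sqrt{R(\theta)}\big|\le\frac W{h_*},\qquad |M(\theta)|\le W\Big\{\frac{\sqrt{L(\theta)}}{h_*}+\frac1{h_*^2}\Big\}.$$

These bounds deteriorate as $h$ decreases. The last proposition shows that the regret grows faster.

PROPOSITION 3. *Under Assumption 2, $R(\theta)\ge ch^{-3}$ whenever $\theta\in\Theta$, $h\le\ell^{-1/2}$ and $n\ge C$. Consequently, $h_*^{-3}\lesssim1+R(\theta)$ throughout $\Theta$.*

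This also explains the lower endpoint of $\Theta$: at $h=n^{-1/3}$ the regret is already at least of order $n$. Together, the propositions bound $|M|$ by a tame multiple of $(1+L)^{1/2+1/3}$, which yields Theorem 1.

## 4. Two Failures of Cross-Validated SURE

In this section the pairs have a fixed common law, on which the constants may depend. The number of folds may vary arbitrarily with $n$.

### 4.1. Heavy-tailed priors

An observation at distance $d\gg h$ from its training set contributes at least a multiple of $d^2/h^4$ to (2.2). The full-sample rule simply leaves a very isolated observation unshrunk. Cross-validation therefore enlarges the bandwidth to prevent an error that the final estimator would not make.

THEOREM 2. *Suppose that $x^\alpha\mathbb P(|\mu_1|>x)$ has a finite positive limit as $x\to\infty$, for some $0<\alpha<2$. Then $\check h\to\infty$ and $n^{-1}\|\check{\boldsymbol\delta}-\boldsymbol X\|^2\to0$ in probability, and*
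$$\liminf_{n\to\infty} n^{-1}\operatorname{Reg}(\check{\boldsymbol\delta})\ge\mathbb E(\sigma_1^4s_1^2)>0 .$$

For example, adding an arbitrarily small Cauchy component to a normal prior removes the entire benefit of shrinkage in the limit. By Corollary 1, exact SURE remains asymptotically optimal. Such priors lie outside the assumptions of FJS.

### 4.2. Normal priors

The same mechanism operates with light tails, through the gap between the two largest observations.

THEOREM 3. *Let $\mu_i\sim N(0,\nu^2)$ with $\nu\ge0$, independently of $\sigma_i$, and let $\sigma_i$ take finitely many values. Then, for large $n$,*
$$n^{3/7}\lesssim R^\circ\lesssim n^{3/7}\qquad\text{and}\qquad\operatorname{Reg}(\check{\boldsymbol\delta})\gtrsim n^{1/2}.$$
*Hence $\operatorname{Reg}(\hat{\boldsymbol\delta})/R^\circ\to1$, whereas $\operatorname{Reg}(\check{\boldsymbol\delta})/R^\circ\gtrsim n^{1/14}$.*

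The theorem includes equal variances. It does not determine the behavior of cross-validation for light-tailed means with continuously distributed variances.

## 5. Proofs

For Theorem 3 we also need Propositions 1 and 2 for the *fold estimator*, with identically distributed pairs. This estimator is (2.1) with the sums defining $N_i$ and $g_i$ restricted to $J_i\cup\{i\}$. When $K=n$ it is NEST itself. Identity (3.1), Lemma 1 and Sections 5.2–5.3 apply to it unchanged, except for one step noted in Section 5.3.

### 5.1. Two lemmas

Put $\Lambda_i=1+\log\mathbb E(e^{Z_i^2/4}\mid Y_i)$. Then $\Lambda_i\ge1$ and $\mathbb Ee^{\Lambda_i}=e\sqrt2$.

LEMMA 1. *Fix the data and $\theta$.*

*(i) We have $\sum_jp_{ij}u_{ij}^2\le C\ell$.*

*(ii) The function $g_i$ is holomorphic, and bounded by $C\sqrt\ell/h$, on the complex polydisc in which each $X_j$ moves by at most $ch/\sqrt\ell$ and each of $\log h,\log b$ moves by at most $c/\ell$.*

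*(iii) The function $s_i$ is holomorphic, and bounded by $C\sqrt{\Lambda_i}$, on the disc of radius $c/\sqrt{\Lambda_i}$ about $X_i$.*

*Proof.* Let $\mathsf E$ be any expectation, and suppose that $Q\ge0$ and $\mathsf Ee^{Q/4}\le e^\Lambda$ with $\Lambda\ge1$. Let $\zeta$ be a complex random variable with $|\zeta|\le(1+Q/\Lambda)/25$. Jensen's inequality gives $\mathsf EQ\le4\Lambda$ and $\mathsf Ee^{2|\zeta|}\le e^{2/5}<3/2$. Therefore
$$|\mathsf Ee^\zeta|\ge\tfrac12,\qquad \mathsf E\{(1+\sqrt Q)|e^\zeta|\}\le C\sqrt\Lambda.\tag{5.1}$$

For (i) and (ii), average over $j$ with weights $p_{ij}$, and take $Q=q_{ij}$ and $\Lambda=\log(\kappa n)$. This is allowed because $\sum_jp_{ij}e^{q_{ij}/2}\le\kappa n/N_i\le\kappa n$. The stated displacements multiply $k_{ij}$ by $e^{\zeta_j}$, with $|\zeta_j|\le Cc(1+q_{ij}/\ell)$. For small $c$, (5.1) bounds the denominator of $g_i$ from below and its numerator from above.

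For (iii), take $\mathsf E=\mathbb E(\cdot\mid Y_i)$ and $Q=Z_i^2$. Apply (5.1) to
$$\frac{f_i(X_i+w\mid\sigma_i)}{f_i(X_i\mid\sigma_i)}=\mathsf E\exp\Big(-\frac{wZ_i}{\sigma_i}-\frac{w^2}{2\sigma_i^2}\Big)$$
and to its derivative in $w$. ∎

Partition $\mathbb R\times[1,\kappa]$ into *cells* by a grid with sides $h$ and $b$. The next lemma is the covering argument used in kernel regression (Devroye and Wagner, 1980).

LEMMA 2. *For every $y'$,*
$$\sum_{\text{cells }\mathcal Q}\ \sup_{y\in\mathcal Q}\{1+u(y,y')^4\}k(y,y')\le C,\qquad \sum_i\frac{\{1+u(Y_i,y')^4\}k(Y_i,y')}{N_i}\le C .$$
*In particular, $\sum_ig_i^4\le Cnh^{-4}$.*

*Proof.* The first sum converges by Gaussian decay on the grid. Two points in one cell have $k\ge1/(e\kappa)$, so $\sum_{i:Y_i\in\mathcal Q}N_i^{-1}\le e\kappa$ for every cell. This gives the second bound. Finally, $g_i^4\le h^{-4}\sum_jp_{ij}u_{ij}^4$, and we apply the second bound at each $y'=Y_j$. ∎

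### 5.2. Proof of Proposition 1

Suppose $F$ is holomorphic and bounded by $H$ on a polydisc of radius $r$. Parseval's identity gives $\sum_\beta|\partial^\beta F/\beta!|^2r^{2|\beta|}\le H^2$ at the center, where $\beta$ runs over multi-indices. Hence, whatever the number of variables,
$$\|\nabla^jF\|^2=\sum_{|\beta|=j}\frac{j!}{\beta!}|\partial^\beta F|^2\le(j!)^2H^2r^{-2j}.\tag{5.2}$$
Lemma 1 therefore gives
$$\|\nabla^jg_i\|^2\le(j!)^2(C\ell/h^2)^{j+1},\qquad |\partial_i^js_i|^2\le(j!)^2(C\Lambda_i)^{j+1}.\tag{5.3}$$
Also $\mathbb E\Lambda_i^{j+1}\le C(j+1)!$.

Put $m=\lceil\ell\rceil$ and regard $F=e_i^\theta$ as a function of $\boldsymbol Z$, given $(\boldsymbol\mu,\boldsymbol\sigma)$. Each differentiation in $\boldsymbol Z$ instead of $\boldsymbol X$ introduces a factor in $[1,\kappa]$. Thus, with $A=C\ell^3h_*^{-2}$,
$$\mathbb E\|\nabla_{\boldsymbol Z}^jF\|^2\le A^{j+1},\qquad0\le j\le m .$$

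Expand $F$ in Hermite polynomials of $\boldsymbol Z$. Let $w_d$ be the second moment of its component of degree $d$, averaged over $(\boldsymbol\mu,\boldsymbol\sigma)$. Then
$$\mathbb E\|\nabla_{\boldsymbol Z}^jF\|^2=\sum_dd(d-1)\cdots(d-j+1)w_d .$$
For $T\ge2m$, splitting the sum for $j=1$ at $d=T$ gives
$$\mathbb E\|\nabla_{\boldsymbol Z}F\|^2\le T\,\mathbb EF^2+(2/T)^{m-1}\mathbb E\|\nabla_{\boldsymbol Z}^mF\|^2 .$$
Take $T=2e^3A$. The last term is at most $A^2e^{-3(m-1)}\le C/n$, because $h\ge n^{-1/3}$. Summing over $i$ completes the proof. ∎

### 5.3. Proof of Proposition 2

Call an inequality *likely* if, for every fixed $A$, its constant can be chosen so that it fails with probability at most $n^{-A}$.

We use one elementary bound. Suppose all $\xi_j,\xi_j'$ are independent and lie in $[0,C]$, and $\xi_j'$ has the law of $\xi_j$. Then
$$\sum_j\xi_j'\le2\sum_j\xi_j+C\ell\quad\text{is likely}.\tag{5.4}$$
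Indeed, $e^z\le1+3z/2$ and $e^{-2z}\le1-3z/2$ for $0\le z\le1/4$. Hence $\mathbb E\exp\{c\sum_j(\xi_j'-2\xi_j)\}\le1$, and Markov's inequality applies.

*Step 1: replacing one observation.* Fix $\theta$. We treat two cases together: $\Xi_i=e_i^\theta$ and $\Xi_i=h_*\nabla e_i^\theta$. Put $U=(\sum_i\|\Xi_i\|^2)^{1/2}$. A superscript $(j)$ means that $Y_j$ has been replaced by an independent copy $Y_j'$. We claim that
$$V:=\sum_j(U-U^{(j)})_+^2\lesssim h_*^{-2}\quad\text{is likely}.\tag{5.5}$$
If $U=0$, then $V=0$. Otherwise put $\omega_i=\|\Xi_i\|/U$, so that $\sum_i\omega_i^2=1$. Convexity of the norm gives
$$U-U^{(j)}\le\sum_i\omega_i\|\Xi_i-\Xi_i^{(j)}\|.$$
For the terms with $i=j$, (5.3) and the exponential tail of $\Lambda_j$ show that $\max_j\|\Xi_j-\Xi_j^{(j)}\|\lesssim h_*^{-1}$ is likely.

For $i\ne j$, let $g_i^-$ be $g_i$ with observation $j$ deleted. Then
$$g_i-g_i^-=p_{ij}\{u_{ij}/(h\sigma_j)-g_i^-\}.$$
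Lemma 1 and (5.2) give
$$|g_i^-|\lesssim h^{-1},\qquad\|\nabla g_i^-\|\lesssim h^{-2},\qquad\|\nabla\log p_{ij}\|\lesssim(1+|u_{ij}|)/h.$$
The same relations hold after replacing $Y_j$, and $N_i^{(j)}\ge N_i-k_{ij}\ge N_i/(1+\kappa)$. Writing $\bar k=(1+u^2)k$, we obtain
$$\|\Xi_i-\Xi_i^{(j)}\|\lesssim h_*^{-1}T_{ij},\qquad T_{ij}=\frac{\bar k(Y_i,Y_j)+\bar k(Y_i,Y_j')}{N_i}.$$

Set $T_{ii}=0$. By Lemma 2, the column sums of the matrix $T$ are bounded by $C$. By Lemma 1(i), and by (5.4) conditionally on $Y_i$, it is likely that all its row sums are at most $C\ell$. The squared operator norm of $T$ is at most the product of its largest row and column sums. This proves (5.5).

For the fold estimator, set $T_{ij}=0$ when $j\notin J_i$. The fold of $i$ has at most $|J_i|$ other members. By (5.4), it is likely that every full-sample $N_i$ is at most $C\ell$ times its restricted version. The column sums are then at most $C\ell$, which suffices.

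*Step 2: concentration.* We apply the Efron–Stein inequality, $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{(j)})_+^2$, to truncations of $U$, as in Boucheron et al. (2013, Chapter 3).

By (5.3), $\|\sup_\theta U\|_p\le C_pn^2$. Also $V\le nU^2$. Given $A$, (5.5) therefore provides a number $v$ with
$$1\le v\lesssim h_*^{-1},\qquad\varepsilon:=\mathbb E(V\mathbf 1\{V>v^2\})\le C_An^{-A}.$$
On $\{V\le v^2\}$, we have $U^{(j)}\ge U-v$ for all $j$. Efron–Stein thus gives $\operatorname{Var}U\le v^2+\varepsilon$, together with
$$\operatorname{Var}\max(U,t)\le v^2\mathbb P(U>t)+\varepsilon,\qquad\operatorname{Var}\min(U,t)\le v^2\mathbb P(U<t+v)+\varepsilon.$$
If $\mathbb P(F=t)\ge1/2$, then $\operatorname{Var}F\ge\frac92v^2\,\mathbb P(|F-t|\ge3v)$. For a median $t_0$ of $U$, it follows that
$$\begin{aligned}\mathbb P(U\ge t+3v)&\le\tfrac29\mathbb P(U>t)+\varepsilon&&(t\ge t_0),\\ \mathbb P(U\le t-3v)&\le\tfrac29\mathbb P(U<t+v)+\varepsilon&&(t\le t_0).\end{aligned}$$
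Iterate these inequalities $O(\ell)$ times in steps of $4v$, and use $|\,\|U\|_2-t_0|\le2(\operatorname{Var}U)^{1/2}$. We conclude that
$$\big|U-\|U\|_2\big|\lesssim h_*^{-1}\quad\text{is likely}.\tag{5.6}$$
By the polynomial moment bounds, (5.6) also holds in every $L^p$.

Lemma 1(ii) shows that $\sqrt L$ and $\sqrt R$ are $Cn$-Lipschitz in $(\log h,\log b)$. Apply (5.6) on a grid of mesh $1/n$ in these coordinates, which has $O(n^2\ell^2)$ points. It follows that $\sup_\theta h_*|\sqrt L-\sqrt R|$ is tame. This is the first assertion.

*Step 3: moments of $M$.* We use Meyer's inequality (Nualart, 2006, Proposition 1.5.4). It states that, for $1<p<\infty$ and a smooth vector field $\boldsymbol v$ of a standard normal vector $\boldsymbol Z$,
$$\|\boldsymbol Z^T\boldsymbol v-\operatorname{div}\boldsymbol v\|_p\le C_p(\|\boldsymbol v\|_p+\|\nabla\boldsymbol v\|_p),$$
where $C_p$ does not depend on the dimension.

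Apply it conditionally on $(\boldsymbol\mu,\boldsymbol\sigma)$, with $v_i=\sigma_ie_i^\theta$. Tweedie's formula gives
$$M(\theta)=-\mathbb E(\boldsymbol Z^T\boldsymbol v-\operatorname{div}_{\boldsymbol Z}\boldsymbol v\mid Y_1,\ldots,Y_n).$$
Both cases of (5.6), followed by Proposition 1, now yield
$$\|M(\theta)\|_p\lesssim\sqrt{R(\theta)}/h_*+h_*^{-2}.\tag{5.7}$$

*Step 4: all bandwidths at once.* By Lemma 1, $M$ is holomorphic in $(\log h,\log b)$ on a polydisc of radius $c/\ell$ about each point of $\Theta$. On these polydiscs it is bounded by a random variable $H$ with $\|H\|_p\le C_pn^2$.

Shrink the radii by the factor $e^{-3}$, and cover $\Theta$ with $O(\ell^4)$ of the smaller polydiscs. On each one, $M$ differs from its Taylor polynomial of degree $\lceil\ell\rceil$ by at most $H'=C\ell n^{-3}H$. Note that $\|H'\|_p\le C_p$.

As $\theta$ varies over the real points of one polydisc, the Taylor polynomial stays in a subspace of $L^p$ of dimension $O(\ell^2)$. By Auerbach's lemma, this subspace has a basis of unit vectors $\xi_1,\xi_2,\ldots$ in which each coefficient of a vector is bounded by that vector's norm. Thus, throughout the polydisc,
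$$|M(\theta)|\le(\|M(\theta)\|_p+C_p)\sum_r|\xi_r|+H'.$$
Summing over the polydiscs shows that $\sup_\theta|M(\theta)|/(1+\|M(\theta)\|_p)$ has $L^p$ norm $\lesssim1$. This holds for every fixed $p$. By (5.7), $\sup_\theta|M|/(\sqrt R/h_*+h_*^{-2})$ is tame, and the first assertion allows us to replace $R$ by $L$. ∎

### 5.4. Proof of Proposition 3

Let $h\le\ell^{-1/2}$ and write $f=f_i$. Let $\mathcal Q(y)$ be the cell containing $y$, and put
$$\lambda(y)=n\,\mathbb Ek(y,Y_2),\qquad\lambda_0(y)=n\,\mathbb P\{Y_2\in\mathcal Q(y)\}.$$
Condition on $Y_1=y=(x,\sigma)$, and define $\gamma(Y_2)=\mathbb E(g_1\mid Y_1=y,Y_2)$. The centered projections of $g_1$ on $Y_2,\ldots,Y_n$ are orthogonal, so
$$\operatorname{Var}(g_1\mid Y_1=y)\ge(n-1)\operatorname{Var}\gamma(Y_2).$$

Reflecting $X_2$ about $x$ preserves $k_{12}$ and changes the sign of $u_{12}$. It therefore changes $\gamma$ by an amount of modulus
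$$\frac{2k_{12}|u_{12}|}{h\sigma_2}\,\mathbb E(N_1^{-1}\mid Y_1,Y_2).$$
By Jensen's inequality, this is at least $c/\{h(1+\lambda)\}$ when $|\sigma_2-\sigma|\le b$ and $1/2\le|u_{12}|\le1$. At one of the two reflected points, $\gamma$ differs from its mean by at least half this amount. Hence
$$\operatorname{Var}\gamma\ge\frac c{h^2(1+\lambda)^2}\,\mathbb E\Big[\mathbf 1\{|\sigma_2-\sigma|\le b\}\;h\min_{|z|\le\kappa h}f(x+z\mid\sigma_2)\Big].$$

For $|z|,|z'|\le\kappa h$, we have
$$f(x+z'\mid\tau)\le Cf(x+z\mid\tau)+n^{-3}.$$
To check this, consider one normal component with mean $\mu$. If $|x+z'-\mu|>\tau\sqrt{6\ell}$, its density at $x+z'$ is at most $n^{-3}$. Otherwise, the ratio of its densities at the two points is bounded because $h\sqrt\ell\le1$. Consequently,
$$\operatorname{Var}(g_1\mid Y_1=y)\ge\frac{c(\lambda_0-hn^{-2})}{h^2(1+\lambda)^2}.\tag{5.8}$$

By Assumption 2, $X_1$ lies in a fixed interval of length $Cn^{1/3}$ with probability at least $1/3$. Since $b\ge1/n$, at most $Cn^{4/3}/h$ cells lie over this interval. For small $c$, those of them with probability below $chn^{-4/3}$ have total probability at most $1/9$. In addition, the first bound of Lemma 2 gives $\mathbb E\{\lambda(Y_1)/\lambda_0(Y_1)\}\le C$.

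By Markov's inequality, with probability at least $1/9$ we therefore have
$$\lambda\le C\lambda_0,\qquad \frac c{nh}\le chn^{-1/3}\le\lambda_0\le nh .$$
Here we used $h\ge n^{-1/3}$ and $f\le1$. On this event, for $n\ge C$, the right side of (5.8) is at least $ch^{-2}\min(\lambda_0,\lambda_0^{-1})\ge c/(nh^3)$. The result follows from $R(\theta)\ge n\,\mathbb E\operatorname{Var}(g_1\mid Y_1)$. The final assertion is trivial when $h>\ell^{-1/2}$ or $n<C$. ∎

### 5.5. Proof of Theorem 1

Below, $W$ denotes a tame variable that may change between occurrences. Let $\theta^\circ$ minimize $L$, and write $L^\circ=L(\theta^\circ)$ and $\hat L=L(\hat\theta)$. By (3.1),
$$L^\circ\le\hat L\le L^\circ+2|M(\theta^\circ)|+2|M(\hat\theta)|.\tag{5.9}$$

For (b), Proposition 2 gives $\hat L\le L^\circ+W(n^{1/3}\hat L^{1/2}+n^{2/3})$. Hence $\hat L^{1/2}\le(L^\circ)^{1/2}+Wn^{1/3}$, and we take $L^2$ norms.

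For (a), Propositions 2 and 3 give $h_*^{-3}\le W\{1+L(\theta)+h_*^{-2}\}$. Either the last term can be absorbed on the left, or $h_*^{-1}\le2W$. In both cases,
$$h_*^{-3}\le W\{1+L(\theta)\}\qquad(\theta\in\Theta).\tag{5.10}$$
Proposition 2 now gives $|M(\theta)|\le W\{1+L(\theta)\}^{5/6}$, so (5.9) becomes
$$\hat L\le L^\circ+W(1+\hat L)^{5/6}.$$
This implies $1+\hat L\le\max\{2(1+L^\circ),(2W)^6\}$. Substituting back gives $\hat L\le L^\circ+W(1+L^\circ)^{5/6}$. Hölder's inequality, with exponents $6$ and $6/5$, completes the proof. ∎

### 5.6. Proof of Corollary 1

By Theorem 1, it suffices to show that
$$\lim_{h\to0}\lim_{b\to0}\lim_{n\to\infty}R(h,b)/n=0.$$
Let $\phi_t$ be the $N(0,t^2)$ density, and put $F(\cdot,\tau)=f(\cdot\mid\tau)*\phi_{h\tau}$. Let $G_\sigma$ be the law of $\sigma_1$, and define
$$P_b\psi(\sigma)=\frac{\int e^{-(\sigma-\tau)^2/2b^2}\psi(\tau)\,dG_\sigma(\tau)}{\int e^{-(\sigma-\tau)^2/2b^2}\,dG_\sigma(\tau)}.$$

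As $n\to\infty$, the strong law gives $g_1\to\bar g_\theta(Y_1)$, where
$$\bar g_\theta(y)=\partial_x\log\mathbb Ek(y,Y_2)=\frac{P_b\{\partial_xF(x,\cdot)\}(\sigma)}{P_b\{F(x,\cdot)\}(\sigma)}.\tag{5.11}$$
Lemma 2 gives $\mathbb Eg_1^4\le Ch^{-4}$. The convergence therefore holds in $L^2$, and $\mathbb E\bar g_\theta(Y_1)^4\le Ch^{-4}$.

Next let $b\to0$. The covering argument of Lemma 2 shows that the operators $P_b$ are uniformly bounded on $L^1(G_\sigma)$. For continuous $\psi$, we have $P_b\psi\to\psi$ boundedly on the support of $G_\sigma$. By density, $P_b\psi\to\psi$ in $L^1$ for every integrable $\psi$.

Apply this for each $x$. Since $f$, $F$ and $\partial_xF$ are bounded, integration over bounded sets of $x$ shows that $\bar g_\theta(Y_1)\to\partial_x\log F(X_1,\sigma_1)$ in probability. The fourth-moment bound gives convergence in $L^2$.

Finally, $\partial_x\log F(X_1,\sigma_1)\to s_1$ pointwise as $h\to0$. For $h\le1$ we have $f\le\sqrt2F$, and Tweedie's formula with Jensen's inequality gives $\int(\partial_x\log F)^4F\,dx\le3$. This convergence also holds in $L^2$. ∎

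### 5.7. Proof of Theorem 2

Put
$$v_i=\sum_{j\in J_i}\frac{k_{ij}}{B_i}\frac{u_{ij}^2}{h^2\sigma_j^2},\qquad d_i=\min_{j\in J_i}|X_j-X_i|,\qquad\Delta=\sum_id_i^2 .$$
Then
$$\rho_{i1}^2\le v_i,\qquad v_i-h^{-2}\le\rho_{i2}\le v_i,\qquad\frac{d_i^2}{(\kappa h)^4}\le v_i\le\frac2{h^2}\log\frac{\kappa n}{B_i}.\tag{5.12}$$
The last inequality follows from Jensen's inequality and $\sum_jk_{ij}e^{u_{ij}^2/2}\le\kappa n$.

For every $\theta$, (5.12) gives
$$S^{\rm cv}(\theta)-\sum_i\sigma_i^2\ge c\Delta h^{-4}-Cnh^{-2}.$$
At $\theta=(n,n)$, we have $B_i\ge c\exp\{-d_i^2/(2n^2)\}$, so the same difference is at most $C(1+\Delta n^{-4})$. Comparing $\check\theta$ with this point and solving the quadratic inequality in $\check h^{-2}$ gives
$$\check h^{-2}\le C(n/\Delta+\Delta^{-1/2}+n^{-2}).\tag{5.13}$$

Divide the two largest values of $|\mu_i|$ by $n^{1/\alpha}$. They converge jointly in law to a constant multiple of $(\Gamma_1^{-1/\alpha},\Gamma_2^{-1/\alpha})$, where $\Gamma_1<\Gamma_2$ are the first two points of a unit Poisson process. Also $\max_i|X_i-\mu_i|=O_p(\sqrt\ell)$. Since $\alpha<2$, the most extreme observation alone forces $\Delta/n\to\infty$ in probability.

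By (5.13), $\check h\to\infty$ in probability. Lemma 2 gives $\|\check{\boldsymbol\delta}-\boldsymbol X\|^2\le Cn\check h^{-2}=o_p(n)$. Thus $L(\check\theta)/n\to\mathbb E(\sigma_1^4s_1^2)$ in probability, and Fatou's lemma applies. The limit is positive because a density on $\mathbb R$ cannot be constant. ∎

### 5.8. Proof of Theorem 3

Tildes denote quantities for the fold estimator. Put $\eta_i=1/(1+B_i)$.

*Step 1: isolated observations.* For $0<t\le1$ and every possible $y=(x,\sigma)$,
$$\mathbb P(\sigma_2=\sigma,\ |X_2-x|\le t)\ge ct\,f(x\mid\sigma).$$
This follows by considering the interval of length $t$ that extends from $x$ toward zero. Splitting the integral at $|x|=C\sqrt\ell$ also gives
$$\mathbb E\frac{1+X_1^2}{1+nt\,f(X_1\mid\sigma_1)}\lesssim\frac1{nt}.\tag{5.14}$$
Since $|J_i|\ge n/3$, the conditional mean $\lambda_i=\mathbb E(B_i\mid Y_i)$ is at least $cnh_*f(X_i\mid\sigma_i)$. Chebyshev's inequality gives
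$$\mathbb P(B_i<\lambda_i/2\mid Y_i)\le C/(1+\lambda_i).\tag{5.15}$$
Hence $\mathbb E\sum_i\eta_i\lesssim h_*^{-1}$. Each $\eta_i$ decreases in $h$ and in $b$, so taking $b=1/n$ and a dyadic grid of $h$ yields
$$\mathbb E\sup_{\theta\in\Theta}h_*\sum_i\eta_i\lesssim1.\tag{5.16}$$

Let $\bar d_i$ be the distance from $X_i$ to the nearest $X_j$ with $j\in J_i$ and $\sigma_j=\sigma_i$. The same estimates give $\mathbb P(\bar d_i>t)\lesssim1/\{n\min(t,1)\}$. Therefore
$$\mathbb E\sum_i\min(\bar d_i,\ell)^2\lesssim1.\tag{5.17}$$
Moreover, $\max_i\bar d_i\le\ell$ with probability tending to one.

*Step 2: bias and variance.* By (5.11), $\bar g_\theta(y)$ equals $-x$ times a weighted average of the numbers $\{\nu^2+\tau^2(1+h^2)\}^{-1}$, where $\tau$ runs over the possible standard deviations. In particular, $|\bar g_\theta(y)|\le|x|$. Write
$$\tilde g_i-\bar g_\theta(Y_i)=\frac{\sum_{j\in J_i}k_{ij}\{u_{ij}/(h\sigma_j)-\bar g_\theta(Y_i)\}-\bar g_\theta(Y_i)}{1+B_i}.$$
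Given $Y_i$, the summands are independent and centered. The numerator has conditional second moment at most $C(h^{-2}+X_i^2)(1+\lambda_i)$. Use this bound when $B_i\ge\lambda_i/2$, and use Lemma 1(ii) and (5.15) otherwise. With (5.14), this gives
$$\sum_i\mathbb E\{\tilde g_i-\bar g_\theta(Y_i)\}^2\lesssim h_*^{-3}.\tag{5.18}$$
Taking $K=n$ shows that (5.18) also holds for NEST.

The true score is $-x/(\nu^2+\sigma^2)$. When $b=1/n$, $h\le1$ and $|x|\le C\sqrt\ell$, the weights on $\tau\ne\sigma$ are at most $Ce^{-cn^2}$. Thus the total squared bias is at most $C(nh^4+1)$, and
$$R(h,1/n)+\tilde R(h,1/n)\lesssim nh^4+h^{-3}\qquad(h\le1).\tag{5.19}$$
At the smallest possible $\sigma$, we have $|\bar g_\theta(y)|\le|x|/\{\nu^2+\sigma^2(1+h^2)\}$ for every $b$. The total squared bias is therefore at least $cnh_*^4$, and (5.18) gives
$$nh_*^4\lesssim R(\theta)+h_*^{-3}\qquad(\theta\in\Theta).\tag{5.20}$$

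Taking $h=n^{-1/7}$ in (5.19) proves $R^\circ\lesssim n^{3/7}$. Conversely, (5.20), (5.10) and Proposition 2 give a tame $W$ with
$$n^{3/7}\le\max(nh_*^4,h_*^{-3})\le W\{1+L(\theta)\}$$
for all $\theta$. Since $\mathbb E(1/W)\ge1/\mathbb EW$, we obtain $1+R^\circ\gtrsim n^{3/7}$.

*Step 3: the cross-validated bandwidth.* Subtracting the exact SURE of the fold estimator from (2.2) gives
$$S^{\rm cv}-\tilde S=\sum_i\sigma_i^4\eta_i\{2\rho_{i2}-(2-\eta_i)\rho_{i1}^2\}.$$
By (5.12),
$$\sum_i\eta_i^2v_i-Ch^{-2}\sum_i\eta_i\ \le\ S^{\rm cv}-\tilde S\ \le\ C\sum_i\eta_iv_i.\tag{5.21}$$
Identity (3.1) and Proposition 2, applied to the fold estimator, give a tame $W$ with
$$-Wh_*^{-2}\le\tilde S(\theta)-S^\pi\le2\tilde L(\theta)+Wh_*^{-2}\qquad(\theta\in\Theta).\tag{5.22}$$
All remaining bounds hold with probability tending to one. Markov's inequality converts the expectation bounds above into such statements at the cost of a factor $\ell$.

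At $\theta_0=(n^{-1/8},1/n)$, we have $B_i\ge\exp\{-\bar d_i^2/(2h^2)\}$. Hence $v_i\le C\ell h^{-2}+\bar d_i^2h^{-4}$ by (5.12). Combining (5.16), (5.17), (5.19), (5.21) and (5.22) yields
$$S^{\rm cv}(\theta_0)-S^\pi\lesssim n^{1/2}.\tag{5.23}$$

The marginal hazard rate of $X_1$ is at most $C(1+|x|)$, and the second largest observation is $O_p(\sqrt\ell)$. Conditioning on that observation shows that the gap to the largest exceeds $1/\ell$ with probability tending to one. For the largest observation, and every $\theta$ with $h\le n^{-1/8}$, we then have $B_i\le1$ and $v_i\ge c\ell^{-2}h^{-4}$.

The negative terms in (5.21) and (5.22) have size $\lesssim h^{-3}$. Hence, for large $n$,
$$S^{\rm cv}(\theta)-S^\pi\ge c\ell^{-2}h^{-4}\qquad(\theta\in\Theta,\ h\le n^{-1/8}).$$
Comparison with (5.23) proves $\check h\gtrsim n^{-1/8}$.

At such bandwidths, $nh_*^4\gtrsim n^{1/2}$ while $h_*^{-3}\lesssim n^{3/8}$. Thus (5.20) and Proposition 2 give $L(\check\theta)\gtrsim n^{1/2}$ with probability tending to one. Taking expectations proves $\operatorname{Reg}(\check{\boldsymbol\delta})\gtrsim n^{1/2}$. The assertion about $\hat{\boldsymbol\delta}$ follows from Theorem 1(a). ∎

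## References

Banerjee, T., L. Fu, G. M. James, G. Mukherjee, and W. Sun (2020). Nonparametric empirical Bayes estimation on heterogeneous data. arXiv:2002.12586.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist. 49*, 1864–1903.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Brown, L. D. and E. Greenshtein (2009). Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann. Statist. 37*, 1685–1704.

Cauchois, M., A. Ali, and J. Duchi (2021). A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?" arXiv:2112.14353.

Chen, J. and Y. Wu (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

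Devroye, L. and T. J. Wagner (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist. 8*, 231–239.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc. 106*, 1602–1614.

Fu, L. J., G. M. James, and W. Sun. Nonparametric empirical Bayes Tweedie's estimator for normal means with heteroscedastic errors. Manuscript, University of Southern California.

Ghosh, S., N. Ignatiadis, F. Koehler, and A. Lee (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123, revised October 2026.

Hall, P. (1987). On Kullback–Leibler loss and density estimation. *Ann. Statist. 15*, 1491–1519.

Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means. *Electron. J. Statist. 14*, 2272–2297.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist. 37*, 1647–1684.

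Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist. 14*, 1101–1112.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics* (2nd ed.). Springer.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab. 1*, 157–163.

Schuster, E. F. and G. G. Gregory (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. In *Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface*, 295–298. Springer.

Soloff, J. A., A. Guntuboyina, and B. Sen (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Statist. Soc. B 87*, 1–32.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist. 9*, 1135–1151.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist. 12*, 1285–1297.

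Tibshirani, R. J. and S. Rosset (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc. 114*, 697–712.

Van De Ville, D. and M. Kocher (2009). SURE-based non-local means. *IEEE Signal Process. Lett. 16*, 973–976.

Wibisono, A., Y. Wu, and K. Y. Yang (2024). Optimal score estimation via empirical Bayes smoothing. In *Proceedings of the 37th Conference on Learning Theory*.

Xie, X., S. C. Kou, and L. D. Brown (2012). SURE estimates for a heteroscedastic hierarchical model. *J. Amer. Statist. Assoc. 107*, 1465–1479.
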